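# Local Adapt-Then-Combine Algorithms with Published Coins: Exponential Divergence and the Loss of Communication Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** FlexATC, a family of adapt-then-combine algorithms that contains ProxSkip, selects its communication rounds by coin flips broadcast before the first iteration. On each strongly convex problem, almost every coin sequence gives convergence, and a suitable tuning needs $O(\sqrt\kappa)$ rounds per digit of accuracy. We ask whether one broadcast sequence serves all problems, and show that it does not. Fix a vertex-transitive network, an algorithm of the family and a large condition number $\kappa$. Under the accelerated tuning, almost every coin sequence admits a smooth, strongly convex, time-invariant problem on $\ell_2$ whose iterates diverge exponentially. Over a finite horizon, a dimension proportional to the number of rounds suffices. Moreover, no stepsize and communication probability give a problem-uniform guarantee better than order $\kappa$ rounds per digit, which is already attained without local updates.

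## 1. Introduction

A network of $n$ agents is to solve

$$\min_x\ \frac1n\sum_{i=1}^n\big[f_i(x)+r(x)\big],\tag{1}$$

where the private losses $f_i$ are $L$-smooth and $\mu$-strongly convex, and $r$ is a shared convex regularizer. Let $\kappa=L/\mu$.

Probabilistic local updates reduce the communication cost of (1) from order $\kappa$ to order $\sqrt\kappa$. This was discovered for ProxSkip [2] and developed in RandProx [3] and MG-Skip [4]. Guo, Shi, Xu and Cao [1] extended it to FlexATC, which covers exact diffusion, NIDS, adapt-then-combine (ATC) gradient tracking and their multi-gossip versions.

All agents must use the same coins. In [1], as in [2], one node draws the whole sequence in advance and broadcasts it. From then on the algorithm is deterministic and its schedule is public. This raises a question:

*Does a typical broadcast sequence work for every problem?*

A positive answer would allow the schedule to be drawn once and reused, even when the losses are supplied by parties who have seen it. The results of [1–4] leave this open, because their exceptional sets of coin sequences depend on the problem. We give a negative answer, summarized in Table 1.

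**Table 1.** FlexATC on a fixed vertex-transitive network, for large $\kappa$.

| Order of choice | Accelerated tuning | Rounds per digit, best tuning |
|---|---|---|
| Problem, then coins [1] | converges almost surely | $O(\sqrt\kappa)$ |
| Coins, then problem (**this paper**) | almost surely diverges on some problem | $\Theta(\kappa)$ |

The contributions are the following.

- For almost every coin sequence, we construct a problem on which the error grows by a fixed factor per communication round on average (Theorem 1). The problem has $r=0$, all losses have the same minimizer, and the agents start in consensus.
- We determine the order in $\kappa$ of the communication cost that a typical sequence guarantees over all problems (Theorem 2). No choice of stepsize and probability improves on the order obtained by communicating at every iteration.

Section 2 states the setting and discusses earlier work. Section 3 contains the results and proofs, and Section 4 concludes.

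*Notations:* Norms are Euclidean, Hilbert or operator norms. Bold vectors stack the agents' variables, and bold matrices act on the agent index. We write $F(\boldsymbol x)=\sum_if_i(x_i)$. Logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Framework: FlexATC with published coins

### 2.1. Problem and network settings

**Assumption 1.** The variable lies in $\mathbb R^d$ or $\ell_2$. Each $f_i$ is $\mu$-strongly convex, $\mu>0$, with $L$-Lipschitz gradient. The function $r$ is proper, closed and convex.

**Assumption 2.** $W$ is a symmetric stochastic mixing matrix of a connected graph with $n\ge2$. The matrices $A,B$ are polynomials in $W$ such that $A\mathbf 1=\mathbf 1$, $B\succeq0$, $\mathrm{null}(B)=\mathrm{span}(\mathbf 1)$ and $A^2+B\preceq I$.

Apart from allowing $\ell_2$, this is the strongly convex setting of [1]. We also use a symmetry of the network.

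**Assumption 3.** There are unit vectors $q_1,\dots,q_n\in\mathbb R^n$ and a number $\lambda\ne1$ with $\sum_jW_{ij}q_j=\lambda q_i$ for all $i$.

This holds whenever $W$ is invariant under a transitive group of permutations. Indeed, every eigenprojector then has rows of equal norm, which can be normalized. Examples are complete graphs, rings, tori and hypercubes with uniform weights.

Let $a,b$ be the eigenvalues of $A,B$ corresponding to $\lambda$. Then $\sum_iq_i=0$, $b>0$ and $a^2+b\le1$. Let $b_{\min}$ be the least positive eigenvalue of $B$.

### 2.2. Algorithm description

Let $\alpha\in(0,2/L)$ and $p\in(0,1]$, and let $\theta_0,\theta_1,\dots$ be independent Bernoulli$(p)$ coins. Starting from $\boldsymbol y^0=0$, FlexATC iterates

$$
\begin{aligned}
\boldsymbol z^k&=\boldsymbol x^k-\alpha\nabla F(\boldsymbol x^k)+\boldsymbol y^k,\\
\boldsymbol x^{k+1}&=\mathrm{prox}_{\alpha r}\big(\boldsymbol z^k-\theta_k(\boldsymbol I-\boldsymbol A)\boldsymbol z^k\big),\\
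\boldsymbol y^{k+1}&=\boldsymbol y^k-p\theta_k\boldsymbol B\boldsymbol z^k,
\end{aligned}\tag{2}
$$

where each agent applies the proximal map. Put $\Delta=\|\boldsymbol x^0-\boldsymbol x^\star\|^2+\|\alpha\nabla F(\boldsymbol x^\star)\|^2$. For each fixed problem, [1, Theorem 2] gives almost sure convergence and

$$
\mathbb E\|\boldsymbol x^k-\boldsymbol x^\star\|^2\le\frac{\zeta^k\Delta}{p^2b_{\min}},\qquad
\zeta=\max\{(1-\alpha L)^2,(1-\alpha\mu)^2,1-p^2b_{\min}\}.\tag{3}
$$

Its proof also applies in $\ell_2$. The *accelerated tuning* is $\alpha=1/L$, $p=(\kappa b_{\min})^{-1/2}$.

To measure the quality of a given coin sequence $\theta$, define

$$
\mathcal E_k(\theta)=\sup\frac{\|\boldsymbol x^k-\boldsymbol x^\star\|^2}{\Delta},\qquad
\mathcal R(\theta)=\liminf_{k\to\infty}\frac{-\log\mathcal E_k(\theta)}{pk}.
$$

The supremum is over all finite-dimensional problems satisfying Assumption 1 and all starting points with $\Delta>0$. Since $\sum_{l<k}\theta_l\sim pk$ almost surely, $\mathcal R$ is the uniform convergence rate per communication round.

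### 2.3. Relation to existing results

The choice $A=\mathbf 1\mathbf 1^{\mathsf T}/n$, $B=I-A$ gives the federated form of ProxSkip. The pair $A=(I+W)/2$, $B=(I-W)/2$ gives exact diffusion and NIDS. For $W\succeq0$, the pair $A=W^2$, $B=(I-W)^2$ gives ATC gradient tracking [1].

Knowing an algorithm's schedule does not by itself allow an adversary to prevent acceleration. The general lower bound has order $\sqrt\kappa$ [5], and deterministic methods attain it on smooth problems [6], including methods with local steps [7]. The failure proved here is therefore a property of the recursion (2).

Two works are closest in technique. Banman et al. [8] show that momentum SGD can diverge by parametric resonance when the sampling distribution varies periodically. Attia and Koren [9] build a fixed convex function along a run of Nesterov's method to make nearby trajectories separate exponentially. We use both ideas. Here, however, the coins are identically distributed, and the algorithm converges almost surely on every fixed problem.

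To obtain resonance from such coins, we plant a weak periodic signal and show that it cannot be detected. This uses the second-moment method of minimax testing [10]. Transfers from planted to unplanted models are also familiar from random constraint satisfaction [11].

## 3. Main theoretical results

The construction has three parts. First, certain quadratic losses turn (2) into a collection of weakly damped oscillators. Second, on a typical stretch of coins, some oscillators are amplified by a large factor. Each amplification is temporary, as (3) requires. Third, a small time-invariant perturbation of the losses passes the amplitude to the oscillators that will be amplified next. The handover loses a constant factor, which the amplification outweighs.

Assumptions 2 and 3 hold throughout, and $\beta=\min\{\alpha L,1\}$. All constructed problems have $r=0$.

Take a countable set of *modes* $j$, each with a number $\omega_j\in[0,1)$, and put $\bar\omega_j=(1-\omega_j^2)^{1/2}$. The space of the variable is the orthogonal sum of one copy of $\mathbb R\times\mathbb R^n$ per mode. In copy $j$, agent $i$ has the orthonormal vectors

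$$e_{ij}=(\bar\omega_j,\ \omega_jq_i),\qquad e_{ij}^\perp=(-\omega_j,\ \bar\omega_jq_i).$$

Let $S_ix=(\langle e_{ij},x\rangle)_j$. For an integer $M$ and a function $h$, define

$$\alpha f_i(x)=\frac\beta2\big(\|x\|^2-\|S_ix\|^2\big)+\frac1M\big(\|S_ix\|^2+h(S_ix)\big).\tag{4}$$

**Lemma 1.** *Suppose that $\alpha\mu\le1/M\le\beta/3$, that $\nabla h$ is $1$-Lipschitz, and that $\nabla h(0)=0$. Then the losses (4) satisfy Assumption 1 and are all minimized at $0$. The iteration (2) preserves the form*

$$x_i=\sum_j(s_je_{ij}+\sigma_je_{ij}^\perp),\qquad y_i=\big((0,\ p\sqrt b\,v_jq_i)\big)_j.$$

*With the input $u=-\nabla h(s)$, each mode evolves by*

$$
\begin{aligned}
w&=s+(u-2s)/M,\qquad z=\omega w+(1-\beta)\bar\omega\sigma+p\sqrt b\,v,\\
s^+&=w+\omega\big(p\sqrt b\,v-\theta(1-a)z\big),\\
\sigma^+&=(1-\beta)\sigma+\bar\omega\big(p\sqrt b\,v-\theta(1-a)z\big),\\
v^+&=v-\theta\sqrt b\,z.
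\end{aligned}\tag{5}
$$

*With zero input, $s^2+\sigma^2+v^2$ is a supermartingale.*

*Proof:* The function $\|s\|^2+h(s)$ is $1$-strongly convex and $3$-smooth. The two terms of (4) act on complementary orthogonal subspaces. Hence $\alpha f_i$ is $(1/M)$-strongly convex and $\beta$-smooth, with zero gradient at $0$.

In a given mode, $z_i=we_{ij}+(1-\beta)\sigma e_{ij}^\perp+(0,p\sqrt b\,vq_i)$. Its first component is independent of $i$, and its second is $zq_i$. Communication therefore subtracts $(1-a)z(0,q_i)$ from $z_i$ and $pbz(0,q_i)$ from $y_i$. Since $(0,q_i)=\omega e_{ij}+\bar\omega e_{ij}^\perp$, we obtain (5).

Finally,

$$
\begin{aligned}
(s^+)^2+(\sigma^+)^2&=w^2+(1-\beta)^2\sigma^2+2p\sqrt b\,vz-p^2bv^2-\theta(1-a^2)z^2,\\
\mathbb E_\theta(v^+)^2&=v^2-2p\sqrt b\,vz+pbz^2.
\end{aligned}
$$

Take expectations and add. The last claim follows from $b\le1-a^2$ and, for zero input, $|w|\le|s|$. $\square$

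We next fix the scales. Absolute constants $\varepsilon,\delta\le1/100$ will be chosen in Lemma 4, and $D$ is an integer with $\delta^4e^D\ge e^5$. Let $m$ be a large even integer, and suppose that

$$m^3\alpha\mu\le p\le m^{-3}\beta.\tag{6}$$

Set

$$M=\big\lceil m^2\sqrt{\log m}/p\big\rceil,\qquad\tau=pM,\qquad J=\lceil\log^2m\rceil.$$

Then $\tau/(m^2\sqrt{\log m})\in[1,2]$, and $\alpha\mu\le1/M\le\beta/3$ for large $m$. In Lemmas 2–5, $m$ is sufficiently large. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$. They may depend on $b,\varepsilon,\delta,D$, and are uniform in all parameters satisfying (6).

We index iteration $k$ by the *time* $t=k/M$. Integrals denote grid sums:

$$\int_T^tg=\frac1M\sum_{T\le k/M<t}g(k/M).$$

Summing a geometric series gives

$$\Big|\int_T^te^{\mathrm i\nu t'}\Big|\le\frac{\pi}{|\nu|}\qquad(0<|\nu|\le M).\tag{7}$$

Put $T_g=g(D+1)$, $I_g=[T_{g-1}+1,T_g)$ and $H=T_J+J+3$. A *design* consists of $J^2$ modes, divided into groups $G_1,\dots,G_J$ of size $J$. Each mode has a frequency $\nu_j\in[m,2m]$, a phase $\phi_j\in[0,2\pi)$, and $\omega_j=\nu_j/(\sqrt b\,\tau)$. In particular,

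$$\tau\omega_j^2=O\big((\log m)^{-1/2}\big).$$

With $\varphi_j(t)=\nu_jt+\phi_j$, define the column vectors

$$c_j=(\cos\varphi_j,\sin\varphi_j),\qquad c_j^\perp=(-\sin\varphi_j,\cos\varphi_j),\qquad Z_j=s_jc_j+v_jc_j^\perp.$$

Thus $Z_j$ is the state in a rotating frame, and $s_j=\langle c_j,Z_j\rangle$.

Let $Z^\circ$ be the state of a group in which every $Z_j$ equals $\sqrt{2/J}\,(1,0)$. The corresponding vector $s$ for group $g$ is

$$\gamma_g(t)=\sqrt{2/J}\,(\cos\varphi_j(t))_{j\in G_g}.$$

Let $\mathcal K(x)=(\sin2x-\sin x)/x$, the mean of $\cos(\xi x)$ over $\xi\in[1,2]$. It satisfies $\mathcal K(0)=1$, $|\mathcal K(x)|\le2/|x|$ and $1-\mathcal K(x)\ge\min\{1,x^2\}/C$. A design is *regular* if its frequencies are pairwise at least $\sqrt m$ apart and

$$\big|\langle\gamma_g(t),\gamma_g(t')\rangle-\mathcal K(m(t-t'))\big|\le2(\log m)^{-1/4}\tag{8}$$

for all $g$ and all real $t,t'\in[0,H]$.

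For a design $\mathcal D$, define

$$\psi(t)=\sum_{j\in G_g}\frac8{\nu_j}\sin2\varphi_j(t)\qquad(t\in I_g),$$

and $\psi=0$ elsewhere. Note that $|\psi|\le8J/m\le1$. Under the auxiliary law $Q_{\mathcal D}$, the first $HM$ coins are independent with means $p(1+\psi(k/M))$. The next lemma shows that these coins amplify group $g$ during $I_g$.

**Lemma 2.** *There is a sequence $\epsilon_m\to0$ such that, uniformly over regular designs, the following event has $Q_{\mathcal D}$-probability $1-o(1)$. For every mode $j\in G_g$, every $g$, every integer $T\in[0,H)$, every state at time $T$ and every input sequence, the solution of (5) satisfies*

$$
\Big\|Z_j(t)-e^{(t-T)\Lambda}Z_j(T)-\int_T^te^{(t-t')\Lambda}c_j(t')u_j(t')\Big\|\le\epsilon_mU,
\qquad|\sigma_j(T+1)|\le\epsilon_mU\tag{9}
$$

*at all grid times $t\in[T,T+1]$. Here $U=\|Z_j(T)\|+|\sigma_j(T)|+\int_T^{T+1}|u_j|$, and*

$$\Lambda=\mathrm{diag}(1,-3)\ \text{ if }T\in I_g,\qquad\Lambda=-I\ \text{ otherwise}.$$

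*Proof:* Fix $j$ and $T$, omit $j$, and number the iterations in $[T,T+1]$ by $k=0,\dots,M$. Write $U'=U+\max_k\|Z^k\|$.

*Step 1: reduction to two dimensions.* Define $\varrho_0=1$ and $\varrho_{k+1}=(1-\beta)\varrho_k+p+\theta_k$. Since $|1-\theta(1-a)\bar\omega^2|\le1$, (5) gives $|\sigma^k|\le4\varrho_kU'$.

We have $\mathbb E\varrho_k\le(1-\beta)^k+3p/\beta$, and $\theta_k$ is independent of $\varrho_k$. Hence

$$\mathbb E\Big[\varrho_M+\sum_{k<M}\theta_k\varrho_k\Big]\le12\tau p/\beta\le12\tau/m^3.$$

By the inequalities of Markov and Chebyshev, outside an event of probability $O(m^{-1/3})$,

$$\varrho_M+\sum_{k<M}\theta_k\varrho_k\le m^{-1/2},\qquad\sum_{k<M}\theta_k\le3\tau.\tag{10}$$

Now use $\sqrt b\,\omega=\nu/\tau$ in (5), and expand the rotation of the frame through the angle $\nu/M\le p\omega$. This gives

$$Z^{k+1}=(I+P_k)Z^k+\frac{u^k}Mc+E_k,\qquad P_k=-\frac2Mcc^{\mathsf T}-(\theta_k-p)\frac\nu\tau c^\perp c^{\mathsf T},\tag{11}$$

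where $c,c^\perp$ are evaluated at iteration $k$ and

$$\|E_k\|\le C\big[\theta_k(\omega^2+p+\varrho_k)+p^2\omega^2\big]U'+C\omega|u^k|/M.$$

On (10), we have $\sum_k\|E_k\|=o(U')$ and $|\sigma^M|=o(U')$, because $\tau\omega^2$ and $\tau p$ tend to zero.

*Step 2: averaging.* The mean of $P_k$ is

$$\bar P_k=-\frac1M\big(2cc^{\mathsf T}+\nu\psi\,c^\perp c^{\mathsf T}\big),\qquad
c^\perp c^{\mathsf T}=\frac12\begin{pmatrix}-\sin2\varphi&\cos2\varphi-1\\ \cos2\varphi+1&\sin2\varphi\end{pmatrix}.$$

The constant part of $2cc^{\mathsf T}$ is $I$. If $T\in I_g$, the mode's own term in $\psi$ gives $\nu\psi\,c^\perp c^{\mathsf T}$ the constant part $\mathrm{diag}(-2,2)$. By regularity, all other terms oscillate. Thus $M\bar P_k-\Lambda$ is a sum of $O(J)$ sinusoids with bounded coefficients and frequencies in $[\sqrt m,8m]$. By (7),

$$\Sigma_k:=\sum_{l<k}(\bar P_l-\Lambda/M)=O(J/\sqrt m).$$

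Let $\bar\Phi_k=(I+\bar P_{k-1})\cdots(I+\bar P_0)$ and $X_k=(I-\Sigma_k)\bar\Phi_k$. The identity

$$(I-\Sigma_{k+1})(I+\bar P_k)=I-\Sigma_k+\Lambda/M-\Sigma_{k+1}\bar P_k$$

gives $X_{k+1}=\big(I+\Lambda/M+O(J^2/(M\sqrt m))\big)X_k$. Hence $\bar\Phi_k=e^{k\Lambda/M}+o(1)$, uniformly in $k\le M$.

*Step 3: fluctuations.* Let $\Phi_k=(I+P_{k-1})\cdots(I+P_0)$ and $Y_k=\bar\Phi_k^{-1}\Phi_k$. Then

$$Y_{k+1}-Y_k=\bar\Phi_{k+1}^{-1}(P_k-\bar P_k)\bar\Phi_kY_k.$$

Stop this martingale when its norm first exceeds $2$. Its entries have increments $O(\omega)$ and total conditional variance $O(\tau\omega^2)$.

Freedman's inequality [12] states that a martingale with increments bounded by $\rho$ and total conditional variance at most $V$ ever deviates by $x$ with probability at most $2\exp(-x^2/(2V+2\rho x))$. Take $x=(\log m)^{-1/8}$. Outside an event of probability $O(\exp(-(\log m)^{1/5}))$, stopping does not occur and $\Phi_k=e^{k\Lambda/M}+o(1)$ uniformly in $k$.

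Variation of constants in (11) now gives (9) with error $o(U')$. This in turn gives $U'=O(U)$. The exceptional events involve only the coins, not the state or the input. A union bound over the $J^2H=O(\log^6m)$ pairs $(j,T)$ completes the proof. $\square$

When the event of Lemma 2 occurs, we say that the coins *match* the design. We now return to the true Bernoulli$(p)$ law, denoted by $\mathbb P$.

**Lemma 3.** *With $\mathbb P$-probability $1-o(1)$, the first $HM$ coins match some regular design.*

*Proof:* Draw $\mathcal D$ with independent uniform frequencies and phases. The separation condition fails with probability $O(J^4/\sqrt m)$.

The inner product in (8) is an average of $J$ independent variables in $[-2,2]$ with mean $\mathcal K(m(t-t'))$. By Hoeffding's inequality, it deviates by $(\log m)^{-1/4}$ with probability at most $2\exp(-(\log m)^{3/2}/8)$. Both functions in (8) are $O(m)$-Lipschitz, so a union bound over the groups and a grid of mesh $m^{-2}$ suffices. Thus $\mathcal D$ is regular with probability $1-o(1)$.

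The likelihood ratio of $Q_{\mathcal D}$ to $\mathbb P$ is

$$\mathcal L_{\mathcal D}=\prod_{k<HM}\Big(1+\psi(k/M)\frac{\theta_k-p}{1-p}\Big).$$

For a regular design $\mathcal D$ and any design $\mathcal D'$,

$$\mathbb E_{\mathbb P}[\mathcal L_{\mathcal D}\mathcal L_{\mathcal D'}]=\prod_k\Big(1+\frac{p\,\psi(k/M)\psi'(k/M)}{1-p}\Big)\le\exp\Big(2\tau\Big|\int_0^H\psi\psi'\Big|\Big).$$

Let $N$ count the frequencies of $\mathcal D'$ at distance less than $\sqrt m/2$ from a frequency of $\mathcal D$. Each is that close to only one frequency of $\mathcal D$. A close pair contributes at most $64D/m^2$ to the integral in absolute value. By (7), every other pair within a group contributes $O(m^{-5/2})$, and there are at most $J^3$ such pairs. The exponent is therefore at most $256D\sqrt{\log m}\,N+o(1)$.

If $\mathcal D'$ is drawn independently, then given $\mathcal D$, the count $N$ is binomial with $J^2$ trials and success probability at most $J^2/\sqrt m$. Hence $\mathcal L=\mathbb E_{\mathcal D}[\mathbf 1_{\rm regular}\mathcal L_{\mathcal D}]$ satisfies

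$$\mathbb E_{\mathbb P}\mathcal L^2\le\exp\Big(J^4m^{-1/2}e^{256D\sqrt{\log m}}+o(1)\Big)=1+o(1).$$

Let $\mathcal M$ be the event in the statement. Lemma 2 gives $\mathbb E_{\mathbb P}[\mathcal L\mathbf 1_{\mathcal M}]\ge1-o(1)$. By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal M)\ge1-o(1)$. $\square$

We now construct the handover. For a set of modes, $s,\sigma,Z,u$ denote the stacked vectors. By Minkowski's inequality, (9) also holds for a whole group, with $U=\|Z(T)\|+\|\sigma(T)\|+\int_T^{T+1}\|u\|$.

A *cell* is a pair of modes with $\omega=\sigma=v=0$. It obeys $s^+=(1-2/M)s+u/M$ regardless of the coins. Cells will store the amplitude when the coins are unfavorable. Let $G_0$ and $G_{J+1}$ be cells. We use two terms.

- A group is *loaded at level $R$* if $\|Z-RZ^\circ\|\le\varepsilon R$ and $\|\sigma\|\le R$.
- A cell is *ready at time $T$* if its two coordinates are positive with ratio in $[1/100,100]$, and at every earlier time $t$ either $s_2(t)=0$ or $s_1(t)\ge s_1(T)$.

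A ready cell stays ready while its input is zero.

**Lemma 4.** *There are absolute constants $\varepsilon,\delta\in(0,1/100]$ with the following property. Suppose the coins match a regular design, and let $T=T_g$ with $0\le g\le J$. Suppose that the source $G_g$ is either a group loaded at level $R$ at time $T$, or a cell with $\|s(T)\|=mR>0$. Suppose that the target $G_{g+1}$, whose variables are primed, is zero up to time $T$. Define*

$$\Gamma(t)=e^{T-t}\big(\langle c_j(t),Z_j(T)\rangle\big)_{j\in G_g}\qquad\text{or}\qquad\Gamma(t)=(1-2/M)^{M(t-T)}s(T),$$

*respectively. For $1\le\ell\le m$, let $t_\ell=T+\frac14+\frac\ell{2m}$, and let $\mathcal B_\ell$ be the closed ball of radius $2\delta R$ around $\Gamma(t_\ell)$.*

*Then there is a $C^\infty$ function $h_g(s,s')$ with $\|\nabla^2h_g\|\le1/2$ that vanishes for $s\notin\bigcup_\ell\mathcal B_\ell$. If $(u,u')=-\nabla h_g$ during $[T,T+1)$, then:*

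1. *Throughout this interval, $\|u\|\le\varepsilon R/4$. Also $\|s-\Gamma\|\le R$ and $\|s'\|<R$ on $[T,T+1]$.*
2. *A target group satisfies $\|Z'(T+1)-\delta^4RZ^\circ\|\le\varepsilon\delta^4R/2$ and $\|\sigma'(T+1)\|=o(R)$.*
3. *A target cell is ready at time $T+1$, with $\|s'(T+1)\|\ge\delta^4R/100$.*

*Proof:* We first show that, for absolute constants $\varepsilon$ and $C_1$ and all $t,t'\in[T,T+1]$,

$$\frac R{C_1}\min\{1,m|t-t'|\}-o(R)\le\|\Gamma(t)-\Gamma(t')\|\le C_1Rm|t-t'|.\tag{12}$$

For a cell, $\Gamma$ moves along a line with speed comparable to $mR$, so (12) holds. For a group,

$$\|e^{T-t}c_j(t)-e^{T-t'}c_j(t')\|\le3\min\{1,m|t-t'|\},$$

which gives the upper bound. If $Z(T)=RZ^\circ$, then (8) gives

$$\|\Gamma(t)-\Gamma(t')\|^2\ge2e^{-2}R^2\big(1-\mathcal K(m(t-t'))\big)-o(R^2).$$

Changing $Z(T)$ by at most $\varepsilon R$ changes $\Gamma(t)-\Gamma(t')$ by at most $3\varepsilon R\min\{1,m|t-t'|\}$. A small absolute $\varepsilon$ therefore gives (12). We fix this $\varepsilon$. Below, $\delta$ is small in terms of $\varepsilon$ and absolute constants only.

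By (12), the balls $\mathcal B_\ell$ are disjoint. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set

$$\chi_\ell(s)=\chi\Big(\frac{\|s-\Gamma(t_\ell)\|}{\delta R}\Big),\qquad N_\ell=m\int_T^{T+1}\chi_\ell(\Gamma(t)).$$

The upper bound in (12) gives $N_\ell\ge\delta/C_1$.

For a target group, let $\xi_\ell=2e^{T+1-t_\ell}\gamma_{g+1}(t_\ell)$. For a target cell, let $\xi_\ell=(1,0)$ if $\ell\le m/2$, and $\xi_\ell=(0,1)$ otherwise. Define

$$h_g(s,s')=-\delta^4R\,\chi\Big(\frac{\|s'\|}R\Big)\sum_{\ell=1}^m\frac{\chi_\ell(s)}{N_\ell}\langle\xi_\ell,s'\rangle.$$

The summands have disjoint supports and $\|\xi_\ell\|\le8$. Differentiation gives, everywhere,

$$\|\nabla_{s'}h_g\|\le C\delta^3R,\quad\|\nabla_sh_g\|\le C\delta^2\|s'\|,\quad\|\nabla_s\nabla_{s'}h_g\|\le C\delta^2,\quad\|\nabla^2h_g\|\le C\delta.$$

By (9), or by the exact recursion for a cell,

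$$\|s'\|\le2\max\|u'\|,\qquad\|s-\Gamma\|\le2\max\|u\|+o(R).$$

We obtain in turn $\|s'\|\le C\delta^3R$, $\|u\|\le C\delta^5R$ and $\|s-\Gamma\|\le C\delta^5R$. For small $\delta$, this proves the Hessian bound and item 1. It also gives

$$\Big\|u'(t)-\delta^4R\sum_\ell\frac{\chi_\ell(\Gamma(t))}{N_\ell}\xi_\ell\Big\|\le C\delta^7R.\tag{13}$$

If $\Gamma(t)$ or $s(t)$ lies in $\mathcal B_\ell$, then $\|\Gamma(t)-\Gamma(t_\ell)\|\le3\delta R$. By (12), this implies

$$m|t-t_\ell|\le4C_1\delta<1/4.\tag{14}$$

For a target group, insert (13) into (9), and use (14) to replace $t$ by $t_\ell$ in the kernel $e^{t-T-1}c_j(t)$. Up to an error of norm $C\delta^5R$ over the group,

$$Z_j'(T+1)=\delta^4R\sqrt{2/J}\ \frac1m\sum_\ell2\cos\varphi_j(t_\ell)\,c_j(t_\ell).$$

The summand equals $(1,0)+(\cos2\varphi_j(t_\ell),\sin2\varphi_j(t_\ell))$. The angles $2\varphi_j(t_\ell)$ advance by $\nu_j/m\in[1,2]$, so the second term averages to $O(1/m)$. Item 2 follows for small $\delta$, with the bound on $\sigma'$ given by (9).

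For a target cell, (13) and $(1-2/M)^M\ge e^{-3}$ place both final coordinates in $[\delta^4R/100,\delta^4R]$. When $s(t)\in\mathcal B_\ell$, the input $u'(t)$ is a multiple of $\xi_\ell$. By (14), all inputs to the first coordinate thus precede all inputs to the second. Once $s_2'$ is nonzero, $s_1'$ only decays. This proves item 3. $\square$

Lemma 4 applies $h_g$ only during $[T_g,T_g+1)$, whereas a loss function is present at all times. We must therefore show that the trajectory meets the support of $h_g$ at no other time.

For each pattern of $HM$ coins that matches a regular design, fix one such design. Call the block $[0,H)$ *good* if its pattern has a design and the following holds:

$$\text{for each of its }J^2\text{ modes, all zero-input transition matrices of (5) from time }H\text{ onward have norm at most }m.\tag{15}$$

Given the first $HM$ coins, Lemma 1 shows that the squared Frobenius norm of such a matrix is a nonnegative supermartingale starting at $3$. By the maximal inequality, it ever exceeds $m^2$ with probability at most $3/m^2$. Together with Lemma 3, this gives

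$$\mathbb P(\text{good})=1-o(1).\tag{16}$$

**Lemma 5.** *Suppose that the block $[0,H)$ is good, that $G_0$ is ready at time $0$ with norm $S$, and that $G_1,\dots,G_{J+1}$ are zero up to time $0$. Then Lemma 4 can be applied successively for $g=0,\dots,J$. If $G_0,\dots,G_J$ receive no other input from time $0$ onward, then for each $g$ the source $G_g$ avoids its balls at all times outside $[T_g,T_g+1)$. No ball contains the origin. If $G_{J+1}$ receives no other input before time $H$, it is ready at time $H$ with norm at least $e^JS$.*

*Proof:* Put $R_0=S/m$ and $R_g=\delta^4e^DR_{g-1}\ge e^5R_{g-1}$.

Suppose the handover to $G_g$, $1\le g\le J$, has been made at level $R_{g-1}$. During $I_g$, the matrix $e^{t\Lambda}$ has norm $e^t$ and multiplies $Z^\circ$ by $e^t$. Item 2 of Lemma 4 and $D$ applications of (9) give

$$\|Z(T_g)-R_gZ^\circ\|\le(\varepsilon/2+o(1))R_g,\qquad\|\sigma(T_g)\|=o(R_g).$$

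So $G_g$ is loaded at level $R_g$, and the next handover can be made. Item 1 and three more applications of (9) give

$$\|Z(t)-e^{-|t-T_g|}R_gZ^\circ\|\le\varepsilon R_g\qquad(T_{g-1}+1\le t\le T_g+3).\tag{17}$$

By item 3, the last cell is ready at time $H$, with norm at least

$$\frac{\delta^4}{100}\,e^{5J}\,\frac Sm\,e^{-3(J+2)}\ge e^JS.$$

It remains to prove the claims about the balls.

*The cell $G_0$.* Its balls have radius $2\delta S/m$ and centers $\rho\,s(0)$ with $e^{-3/2}-o(1)\le\rho\le e^{-1/2}$. All their points satisfy $s_2>0$ and $s_1<s_1(0)$. They exclude the origin, and readiness rules out any earlier visit. From time $1$ onward, the cell has norm at most $(e^{-2}+1/m)S$, which rules out any later visit.

*A group $G_g$.* By (8), every point $x\in\mathcal B_\ell$ satisfies

$$\langle x,\gamma_g(t_\ell)\rangle\ge\big(e^{-3/4}-\varepsilon-2\delta-o(1)\big)R_g.$$

Hence both this inner product and $\|x\|$ exceed $0.4R_g$. There are four ranges of time to consider.

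- Up to time $T_{g-1}+1$, we have $\|s\|\le R_{g-1}\le e^{-5}R_g$.
- In the range of (17) but outside $[T_g,T_g+1)$, we have $|t-t_\ell|\ge1/4$. Then (8) and (17) give $\langle s(t),\gamma_g(t_\ell)\rangle\le(\varepsilon+o(1))R_g$.
- At time $T_g+3$, we have $\|Z\|+\|\sigma\|\le(\sqrt2e^{-3}+\varepsilon+o(1))R_g\le R_g/10$. By (9), this quantity at least halves over each unit interval up to time $H$, and $\|s\|\le R_g/5$ in between.
- After time $H$, (15) gives $\|s\|\le m2^{-J}R_g=o(R_g)$.

In each range the group lies outside its balls. $\square$

### 3.1. Exponential divergence

**Theorem 1.** *Under Assumptions 2 and 3, there is $p_0\in(0,1)$, depending only on $b$, with the following property. Suppose that*

$$\alpha\mu/p_0\le p\le p_0\min\{\alpha L,1\}.\tag{18}$$

*For almost every coin sequence, there are losses $f_1,\dots,f_n$ on $\ell_2$ satisfying Assumption 1, all minimized at $x^\star=0$, and a common starting point of norm $\sqrt2$, such that FlexATC with $r=0$ satisfies*

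$$\|x_i^k-x^\star\|\ge e^{p_0pk}\qquad\text{for all agents }i\text{ and all sufficiently large }k.$$

*For every sufficiently large $K$, the first $K$ iterates are also produced by $C^\infty$ losses with the same properties in dimension at most $(n+1)pK$.*

*Proof:* Fix $m$ sufficiently large and put $p_0=m^{-3}$, so that (18) is (6). Divide time into consecutive blocks of length $H$, and define their goodness by shifting the coin sequence. The shift by $HM$ independent coins is ergodic. By Birkhoff's theorem and (16), the proportion of good blocks converges almost surely to $\mathbb P(\text{good})=1-o(1)$.

*A trajectory with switched inputs.* Start with one cell in the state $(1,1)$, which is ready, and call it the current cell. All other modes start at zero. During a block that is not good, apply no input. For a good block, introduce the $J^2$ modes of its design and a new cell. Apply Lemma 5 with the current cell as $G_0$. At the end of the block, the new cell becomes current.

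The norm of the current cell is multiplied by at least $e^J$ over a good block, and by at least $e^{-3H}$ over any other block. Within a block, it stays above $e^{-3H}/2$ times its initial value.

Since $H\le(D+3)J$, the average increase of its logarithm per block is eventually at least $J/2$, provided $m$ was chosen large enough. Each block increases $pk$ by $H\tau$. Therefore

$$\liminf_{k\to\infty}\frac{\log\|s^k\|}{pk}\ge\frac1{2(D+3)\tau}>m^{-3}.\tag{19}$$

*A fixed function with the same trajectory.* List all the functions supplied by Lemma 4 in chronological order, and let $h$ be their sum. Each vanishes near the origin and has Hessian norm at most $1/2$. Only consecutive functions share variables.

The odd-numbered functions thus act on disjoint sets of coordinates, and their sum is well defined on $\ell_2$ with a $(1/2)$-Lipschitz gradient. The same holds for the even-numbered functions. Hence $\nabla h$ is $1$-Lipschitz and $\nabla h(0)=0$.

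By Lemma 5, each summand has zero gradient along the trajectory outside its own time interval. The inputs used above therefore equal $-\nabla h(s^k)$ at every iteration. By Lemma 1, the trajectory is exactly that of FlexATC on the losses (4). The starting point is common to all agents, since $e_{ij}=(1,0)$ in a cell. As $\|x_i^k\|\ge\|s^k\|$, the first claim follows from (19).

*Finite dimension.* Keep only the first cell and the modes and summands of blocks that begin before iteration $K$. This leaves the first $K$ iterates unchanged. The number of modes is at most $2+(J^2+2)(1+pK/(H\tau))$, which is below $pK$ for large $K$. Each mode has dimension $n+1$. $\square$

For $\alpha=1/L$, condition (18) reads $1/(p_0\kappa)\le p\le p_0$. It contains the accelerated tuning for all large $\kappa$. The growth rate $p_0$ per round is independent of $\kappa$, whereas the decay rate per round in (3) is of order $\kappa^{-1/2}$.

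There is no conflict with (3). If the coins are drawn again, FlexATC converges almost surely on the problem just constructed.

### 3.2. Communication complexity analysis

A tuning outside (18) escapes Theorem 1. We now show that every such tuning is slow.

**Theorem 2.** *Under Assumptions 2 and 3, let $\kappa\ge8/p_0$. For every $\alpha\in(0,2/L)$ and $p\in(0,1]$, almost surely,*

$$\mathcal R(\theta)\le\frac{16}{p_0\kappa}.$$

*For $\alpha=1/L$ and $p=1$, we have $\mathcal R\ge\min\{1/\kappa,b_{\min}\}$.*

*Proof:* For $p=1$ the algorithm is deterministic, so the last claim follows from (3). For the upper bound, note that $\beta\ge\alpha L/2$, and hence $\alpha\mu\le2\beta/\kappa$.

**Case 1: (18) holds.** The finite-dimensional part of Theorem 1 gives $\mathcal E_k\ge e^{2p_0pk}/2$ for all large $k$. Thus $\mathcal R\le-2p_0$.

**Case 2: $p>p_0\beta$.** Take $f_i(x)=\mu x^2/2$ and a common nonzero starting point. Since $\alpha\mu\le1/2$,

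$$\mathcal E_k\ge(1-\alpha\mu)^{2k}\ge e^{-4\alpha\mu k}.$$

Thus $\mathcal R\le4\alpha\mu/p\le8/(p_0\kappa)$.

**Case 3: $p<\alpha\mu/p_0$.** Here $p/\beta\le2/(p_0\kappa)\le1/4$. Take $\alpha f_i(x)=\frac\beta2\|x\|^2-\langle q_i,x\rangle$ and $\boldsymbol x^0=0$. Assumption 1 holds, $x^\star=0$ and $\Delta=n$.

The iterates have the form $x_i^k=X_kq_i$ and $y_i^k=(Y_k-1)q_i$, with $X_0=0$ and $Y_0=1$. Writing $z=(1-\beta)X_k+Y_k$, we have

$$X_{k+1}=(1-\theta_k+a\theta_k)z,\qquad Y_{k+1}=Y_k-\theta_kpbz.$$

We claim that $|X_k|\le2Y_k/\beta$ for all $k$. If this holds at step $k$, then $|z|\le2Y_k/\beta$, which settles the step when $\theta_k=0$. When $\theta_k=1$,

$$Y_{k+1}\ge(1-2pb/\beta)Y_k\ge(1-b/2)Y_k,$$

and $|a|\le\sqrt{1-b}\le1-b/2$. The claim again holds at step $k+1$.

It follows that $Y_k\ge\exp\big(-4(p/\beta)\sum_{l<k}\theta_l\big)$. Whenever $\theta_k=0$, we have $Y_k=X_{k+1}-(1-\beta)X_k$, so

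$$\max\{\mathcal E_k,\mathcal E_{k+1}\}\ge Y_k^2/4.$$

Almost surely this happens infinitely often and $\sum_{l<k}\theta_l\sim pk$. Thus $\mathcal R\le8p/\beta\le16/(p_0\kappa)$. $\square$

For a fixed network and pair $(A,B)$, the best uniform rate per round is therefore $\Theta(1/\kappa)$ as $\kappa\to\infty$. This corresponds to $\Theta(\kappa)$ rounds per digit of accuracy, compared with $O(\sqrt\kappa)$ when the problem is fixed before the coins.

## 4. Conclusion

The communication acceleration of FlexATC and ProxSkip depends on the losses being independent of the coins. Under the accelerated tuning with large $\kappa$, almost every coin sequence admits a smooth strongly convex problem on which the algorithm diverges. No other constant tuning recovers a uniform accelerated rate. These methods therefore cannot be derandomized by fixing a typical sequence, and their coins should be drawn after the losses are fixed.

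The results are asymptotic in $\kappa$. The proof gives an extremely small $p_0$, so we report no numerical experiment and make no claim about moderate condition numbers. Two questions remain open: whether Assumption 3 can be removed, and whether almost every coin sequence admits a single finite-dimensional problem that diverges over the infinite horizon.

## References

[1] L. Guo, X. Shi, W. Xu, J. Cao. Local adapt-then-combine algorithms for distributed nonsmooth optimization: Achieving provable communication acceleration. *Automatica* 188, 112965, 2026. arXiv:2602.16148.

[2] K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.

[3] L. Condat, P. Richtárik. RandProx: Primal-dual optimization algorithms with randomized proximal updates. *ICLR*, 2023.

[4] L. Guo, L. Wang, X. Shi, J. Cao. A proximal gradient method with probabilistic multi-gossip communications for decentralized composite optimization. arXiv:2312.11861.

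[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

[6] D. Kovalev, A. Salim, P. Richtárik. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. *NeurIPS*, 2020.

[7] A. Sadiev, D. Kovalev, P. Richtárik. Communication acceleration of local gradient methods via an accelerated primal-dual algorithm with an inexact prox. *NeurIPS*, 2022.

[8] K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, M. White. Resonance in weight space: Covariate shift can drive divergence of SGD with momentum. *ICLR*, 2022.

[9] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

[10] Yu. I. Ingster, I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[11] D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

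[12] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability* 3(1), 100–118, 1975.
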